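# Semi-supervised copula regression under covariate shift without overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labels often come from only part of the population for which predictions are wanted. We study copula-based regression of a bounded response when $N$ unlabeled observations represent the population, while $n$ labeled observations are selected on the covariates and may miss most of the covariate space. For any known copula with known covariate margins, we determine the minimax risk up to universal constants. Consistency requires overlap only in a one-dimensional latent response.

With at least two covariates, and with $N$ polynomial in $n$ and the inverse selection probability, one estimator attains this risk for every Archimedean copula. It knows neither the generator, the margins nor the selection rule. Over this class, unlabeled data improve the minimax rate even without shift, from at best $n^{-2/3}$ to $n^{-1}$.

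For finitely many regular parametric candidates in fixed dimension, we prove an oracle inequality for a model averaging estimator under misspecification. When the response depends on the covariates and labels come from a set whose covariate ranks stay away from 0 and 1, a lower bound matches it up to logarithms of $N$. In that setting, under a Gaussian copula with multiple correlation $R$, the labeled sample contributes a risk of order $n^{-1}$ if $R^2<1/3$, and $n^{-2(1-R^2)/(1+R^2)+o(1)}$ otherwise.

**Keywords**: copula-based regression, covariate shift, extrapolation, minimax risk, model averaging, semi-supervised learning

## 1 Introduction

Semi-supervised methods combine a small labeled sample with a large unlabeled one. Their theory usually assumes that the two samples have the same covariate distribution (Chakrabortty and Cai, 2018; Azriel et al., 2022). In practice, the cost that makes labels scarce also makes them selective. A hospital may record routine measurements on all patients but order a confirmatory test only when those measurements lie in a certain range. Predictions are then needed for patients unlike any who have been labeled.

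Work on covariate shift mostly requires the labeled covariates to cover the target population. Importance weighting needs a density ratio of the target to the labeled distribution (Shimodaira, 2000). Later results allow coverage to be thin (Kpotufe and Martinet, 2018) or to decay with the sample size (Zhang et al., 2021; Testa et al., 2025). If a region has no labels at all, some structure must carry information into it.

Copula-based regression (Noh et al., 2013) offers such a structure while leaving the margins unrestricted. Gao, Liu and Zhang (2024) brought it to semi-supervised learning. They estimate the covariate margins with unlabeled data and average over candidate copulas, and they name covariate shift as an open direction. The obstacle is that the labeled responses no longer have the population margin, and without overlap reweighting cannot restore it.

Several earlier results come close to this problem. Lopez-Paz et al. (2013) use copulas for domain adaptation. Feldman and Kowal (2022) use a Gaussian mixture copula to correct margins that are biased by missingness at random. Shen and Meinshausen (2023) show that noise entering before an unknown monotone transformation permits extrapolation. They allow an unknown noise law, and obtain finite-sample bounds for quadratic transformations and consistency for Lipschitz ones. Our results rest on the same mechanism. Buriticá and Engelke (2024) extrapolate conditional medians through tail dependence. Kalavasis et al. (2024) prove transfer inequalities for polynomials when the ratio of the labeled to the target density is bounded, which is also our assumption. Minimax extrapolation of treatment effects is studied in arXiv:2612.45279. To our knowledge, the minimax risk of copula regression without overlap has not been determined, even for the Gaussian copula.

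Throughout, the response is bounded and the covariate margins are continuous. We obtain four results.

(a) For a known copula and known covariate margins, the minimax risk is a squared modulus of continuity, up to universal constants (Theorem 1). The copula need not be smooth, and the constants do not depend on the dimension.

(b) With at least two covariates and polynomially many unlabeled observations, this risk is attained adaptively over the nonparametric class of all Archimedean copulas (Theorem 2). Gao et al. (2024) compare upper bounds with and without unlabeled data. For this class we prove a gap between the minimax rates themselves.

(c) For finitely many regular parametric candidates, a model averaging estimator satisfies an oracle inequality even if every candidate is wrong (Theorem 3). When labels come from a set of interior covariate ranks and the response depends on the covariates, the inequality is optimal up to logarithms of $N$, and no supervised estimator is uniformly consistent (Theorem 4).

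(d) We compute the resulting exponents for the Gaussian, Student's $t$, Gumbel, Clayton, Frank and Joe families (Theorem 5).

Section 2 describes the data and the estimator, Section 3 states the theorems, and Section 4 discusses their limits. The proofs follow in the Supplementary Material.

## 2 Model setup

### 2.1 Data generation process

Let $(Y,X)$ have law $P$, with $Y\in[0,1]$ and $X\in\mathbb R^p$. The margins $F_1,\dots,F_p$ of $X$ are continuous. The margin $F_0$ of $Y$ is arbitrary unless stated otherwise. With $\Lambda(v)=(1+e^{-v})^{-1}$ and $\operatorname{logit}=\Lambda^{-1}$, put
$$Z(x)=(\operatorname{logit}F_j(x_j))_{j\le p},\qquad Z=Z(X),\qquad t(y)=\operatorname{logit}F_0(y)\in[-\infty,\infty].$$

We say that $P$ has copula $C$ if $Y=F_0^{-1}\{\Lambda(V)\}$, where $(\Lambda(V),\Lambda(Z_1),\dots,\Lambda(Z_p))$ has distribution function $C$. Such a $C$ exists by Sklar's theorem. Let $\Gamma$ denote the law of $Z$ and its distribution function, and let $K(v|z)=\Pr(V\le v\mid Z=z)$. Since $Y\le y$ exactly when $V\le t(y)$,
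$$\mu(x)=\mathbb E(Y\mid X=x)=1-\int_0^1K\{t(y)\mid Z(x)\}\,dy.\tag{1}$$

The unlabeled data $\mathcal U$ are $N$ independent copies of $X$. The labeled data $\mathcal L$ are $n$ i.i.d. pairs $(Y_i,X_i)$, independent of $\mathcal U$. They have the population conditional law of $Y$ given $X$, but $Z_i=Z(X_i)$ has another law $\nu$. Except in Theorem 1, we assume
$$d\nu=\frac{\pi\,d\Gamma}{\int\pi\,d\Gamma},\qquad 0\le\pi\le1,\qquad\int\pi\,d\Gamma\ge\alpha>0.\tag{2}$$
The selection rule $\pi$ is unknown. It may be the indicator of any set of probability at least $\alpha$.

The risk is $\mathbb E\|\hat\mu-\mu\|_q^2$, where $q\in[1,2]$ and the norm refers to the population law of $X$. For $q=2$ this is the out-of-sample prediction risk.

### 2.2 Model averaging estimator

Consider $M$ candidate families with compact convex parameter sets $\Theta_1,\dots,\Theta_M$, and let $\Theta$ be their disjoint union. We write $C_\theta$, $K_\theta$ and $\Gamma_\theta$ for $\theta\in\Theta$. From $\mathcal U$, compute the empirical distribution function $\hat F_X$ and
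$$\hat F_j(x_j)=\frac{1+\#\{X_i\in\mathcal U:X_{ij}\le x_j\}}{N+2},\qquad\hat Z(x)=(\operatorname{logit}\hat F_j(x_j))_{j\le p}.$$

Fix $r\ge\log(4p/\alpha)$ and let $B=[-r,r]^p$. Write $\hat Z_i=\hat Z(X_i)$, and keep the labeled observations with indices in $I=\{i\le n:|\hat Z_i|_\infty\le r+1\}$. If $I$ is empty, set $\hat\mu=0$. Otherwise define
$$\hat F^{\mathcal L}(y)=\frac1{|I|}\sum_{i\in I}\mathbb I(Y_i\le y),\qquad\hat G_\theta(v)=\frac1{|I|}\sum_{i\in I}K_\theta(v|\hat Z_i).$$
The function $\hat G_\theta$ describes how selection distorts the law of $V$. Inverting it gives
$$\hat t_\theta(y)=\hat G_\theta^{-1}\{\hat F^{\mathcal L}(y)\},\qquad\hat\mu_\theta(x)=1-\int_0^1K_\theta\{\hat t_\theta(y)\mid\hat Z(x)\}\,dy.$$

### 2.3 Weight selection criterion

We assess a candidate on the unlabeled covariates and on the labeled conditional law:
$$\mathcal C(\theta)=\sup_x\big|\hat F_X(x)-\Gamma_\theta\{\hat Z(x)\}\big|+\sup_y\inf_v\sup_x\Big|\frac1{|I|}\sum_{i\in I}\mathbb I(X_i\le x)\{\mathbb I(Y_i\le y)-K_\theta(v|\hat Z_i)\}\Big|.$$
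Let $\hat\theta_m$ minimize $\mathcal C$ on $\Theta_m$. Let $\hat w$ be any probability vector supported on $\{m:\mathcal C(\hat\theta_m)\le2\min_l\mathcal C(\hat\theta_l)\}$, for example the uniform one. The estimator is
$$\hat\mu=\sum_{m=1}^M\hat w_m\hat\mu_{\hat\theta_m}.\tag{3}$$

## 3 Asymptotic properties

All bounds below hold in finite samples. The letters $A$ and $c$ denote large and small positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 3.1 The minimax risk for a given copula

Let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For $u,u'\in[0,1]$, $h(u,u')$ refers to the corresponding Bernoulli laws.

**Definition 1.** For a finite measure $\nu$ and $s,t\in[-\infty,\infty]$, let $G_\nu(t)=\int K(t|z)\,d\nu(z)$ and
$$H_\nu^2(s,t)=\int h^2\{K(s|z),K(t|z)\}\,d\nu(z),\qquad d(s,t)=\|K(s|\cdot)-K(t|\cdot)\|_{L^q(\Gamma)}.$$
The extrapolation modulus is $\omega_{C,\nu}(\delta)=\sup\{d(s,t):H_\nu^2(s,t)\le\delta\}$.

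This is a Hellinger modulus in the sense of Donoho and Liu (1991). Although the unknown $F_0$ is a function, the supremum runs over two numbers only.

**Theorem 1.** *Let $C$ be any copula, with a fixed version of $K$. Let $\nu$ be any probability measure for which $G_\nu$ is continuous, as it is under (2). If $C$, $\nu$ and $F_1,\dots,F_p$ are known, then*
$$\tfrac1{32}\,\omega^2_{C,\nu}(1/n)\le\inf_{\hat\mu}\sup_{F_0}\mathbb E\|\hat\mu-\mu\|_q^2\le A\,\omega^2_{C,\nu}(1/n),$$
*where $A$ is universal. With $q=1$, the same bounds hold for the minimax mean squared error in estimating $\mathbb E(Y)$.*

**Remark 1.** For a probability measure $\nu$ and $s<t$,
$$\begin{gathered}\Lambda(t)-\Lambda(s)\le d(s,t)\le\{\Lambda(t)-\Lambda(s)\}^{1/2},\\ \{G_\nu(t)-G_\nu(s)\}^2\le H_\nu^2(s,t)\le2\{G_\nu(t)-G_\nu(s)\}.\end{gathered}\tag{4}$$
Hence the risk in Theorem 1 tends to zero if and only if $G_\nu$ is strictly increasing. Overlap is needed only for the scalar $V$, and $\nu$ may even be a point mass. Without shift, $d\le H_\Gamma$, so $\omega^2_{C,\Gamma}(1/n)\le1/n$ for every copula.

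### 3.2 Archimedean copulas with an unknown generator

Let $\mathcal A$ contain all laws $P$ as in Section 2.1 that have an Archimedean copula $\psi\{\sum_{j=0}^p\psi^{-1}(u_j)\}$. The generator $\psi$ is subject to no condition beyond defining a copula.

**Theorem 2.** *Let $p\ge2$.*

*(i) There are a constant $c_p$ and an estimator, depending only on the data, with the following property. If $N\ge(2n/\alpha)^{c_p}$, then for every $P\in\mathcal A$ and every $\pi$ satisfying (2),*
$$\mathbb E\|\hat\mu-\mu\|_q^2\le A\,\omega^2_{C,\nu}(1/n),$$
*where $C$ is the Archimedean copula of $P$ and $A$ is universal.*

*(ii) Let $\pi\equiv1$ and $q=2$. The minimax risk over $\mathcal A$ is at most $A/n$ if $N\ge(2n)^{c_p}$. For every $N\ge0$ it is at least $c(n+N)^{-2/3}$, where $c$ depends only on $p$.*

By Theorem 1, part (i) is optimal for each copula and each selection rule separately, in the worst case over $F_0$. The estimator is different from (3). It learns $K$ from $\mathcal U$ alone and uses the labels only to locate $t(y)$.

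### 3.3 Optimality of the model averaging estimator

Let $f_\theta(v,z)$ be the density of $(V,Z)$ under $C_\theta$. Each family is defined on an open neighborhood of its parameter set $\Theta_m$.

**Condition 1.** The density $f_\theta(v,z)$ is positive and continuously differentiable in $(\theta,v,z)$. For some $a\ge1$ and all $\theta\in\Theta$, $|\nabla_{\theta,v,z}\log f_\theta|\le A(1+|v|+|z|)^a$.

**Condition 2.** For each bounded set of values of $z$, there are $v_0$ and $c>0$ such that $c\le-\operatorname{sgn}(v)\,\partial_v\log f_\theta(v,z)\le1/c$ whenever $|v|\ge v_0$ and $\theta\in\Theta$.

**Condition 3.** The function $K_\theta(v|z)$ is real analytic in $(\theta,v,z)$. The map $\theta\mapsto C_\theta$ is injective on $\Theta$, and the components of $\nabla_\theta f_\theta$ are linearly independent functions for each $\theta\in\Theta$.

**Remark 2.** Conditions 1 and 2 permit copula densities that vanish or are unbounded at the boundary. Analyticity turns ordinary identifiability into identifiability from an arbitrary subpopulation. The conditions concern the candidates only, and Theorem 5 verifies them for six families.

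Parametric copulas can be seriously misspecified in regression (Dette et al., 2014). We measure this by $\eta_\theta(P)=\inf h^2(P,P^*)$. The infimum is over laws $P^*$ with copula $C_\theta$, the covariate margins of $P$, and a continuous response margin on $[0,1]$. Write $\omega_{\theta,\pi}$ for the modulus of $C_\theta$ and the measure $\pi\mathbb I_B\,d\Gamma_\theta$.

**Theorem 3.** *Under Conditions 1–3, for every $P$ as in Section 2.1 and every $\pi$ satisfying (2), the estimator (3) satisfies*
$$\mathbb E\|\hat\mu-\mu\|_q^2\le A\inf_{\theta\in\Theta}\omega_{\theta,\pi}^2\Big(\frac1n+\eta_\theta(P)\Big)+A\,\frac{\log^A(N+2)}{N+1}.$$
*The constant $A$ depends only on $p$, $\alpha$, $r$ and the candidates.*

**Theorem 4.** *Assume Conditions 1–3, and fix $\theta\in\Theta$ under which $V$ and $Z$ are not independent. Let $\pi=\mathbb I_S$, where $S\subset B$ and $\Gamma_\theta(S)\ge\alpha$. For $\eta\in[0,1]$, let $\mathcal P$ consist of the laws with continuous margins, $Y\in[0,1]$, $Z\sim\Gamma_\theta$ and $\eta_\theta(P)\le\eta$. Then*
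$$\inf_{\hat\mu}\sup_{P\in\mathcal P}\mathbb E\|\hat\mu-\mu\|_q^2\ge c\,\omega_{\theta,\pi}^2\Big(\frac1n+\eta\Big)+\frac c{N+1},$$
*where $c$ does not depend on $n$, $N$, $\eta$ or $S$.*

**Remark 3.** The estimators in Theorem 4 may use $\theta$, $S$ and $\eta$. The estimator (3) uses none of these and loses only logarithms of $N$. Label noise and misspecification are amplified by the modulus, whereas the error in the estimated covariate margins is not.

**Remark 4.** For $N=0$ the risk in Theorem 4 stays bounded away from zero, however large $n$ is. This cannot happen to a learnable problem without shift, since labeled data could then replace unlabeled data (Göpfert et al., 2019).

### 3.4 Convergence rates for six families

We take the Gaussian and $t$ families with a positive definite correlation matrix and, for the latter, $\ell>0$ degrees of freedom. We take the Gumbel and Joe families with $\theta>1$, and the Clayton and Frank families with $\theta>0$. In the Gaussian case, $R$ is the multiple correlation between the normal score of the response and those of the covariates.

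**Theorem 5.** *These six families jointly satisfy Conditions 1–3 for any compact convex parameter sets. Fix a member $C$, and let $\nu$ be a measure on $B$ with total mass in $[\alpha/2,1]$. Uniformly in $\nu$ and $0<\delta\le1$,*
$$\omega_{C,\nu}^2(\delta)\asymp\delta^{\min(1,\kappa)},$$
*with $\kappa$ as in Table 1. For a Gaussian copula with $R^2\ge1/(q+1)$, this holds up to a factor $\exp\{\pm A\sqrt{\log(e/\delta)}\}$.*

**Table 1.** The exponent $\kappa$.

| Family | General $q$ | Prediction risk, $q=2$ |
|---|---|---|
| Gaussian | $2(1-R^2)/\{1+(q-1)R^2\}$ | $2(1-R^2)/(1+R^2)$ |
| Student's $t$ | $2\ell/\{q(\ell+p)\}$ | $\ell/(\ell+p)$ |
| Gumbel, Joe | $2/(q\theta)$ | $1/\theta$ |
| Clayton | $2/\{q(1+p\theta)\}$ | $1/(1+p\theta)$ |
| Frank | $2/q$ | $1$ |

**Remark 5.** In the setting of Theorem 4, the minimax risk is therefore
$$(n^{-1}+\eta)^{\min(1,\kappa)}+(N+1)^{-1},$$
up to the stated logarithmic and subpolynomial factors. Gaussian prediction has the parametric rate in $n$ if $R^2<1/3$ and loses it if $R^2>1/3$. For the population mean in Theorem 1, with $\nu$ supported on $B$, the threshold is $R^2=1/2$. Stronger dependence makes extrapolation harder, because the labeled responses then rarely reach the values typical elsewhere.

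## 4 Concluding remarks

A copula model replaces overlap in $p$ covariates by overlap in one latent response, and the modulus in Definition 1 gives the cost. Unlabeled data supply the scale on which the copula operates. For Archimedean copulas they also supply the copula itself.

Three questions remain. First, our proof gives $c_p$ of order $p^2$ in Theorem 2, and we do not know the smallest sufficient $N$. Second, Theorem 3 takes no credit for labels outside $B$, so it need not be sharp when extreme covariate ranks are also labeled. Third, we have not treated unbounded responses, or growing $p$ in Theorems 3–5.

## Supplementary material

### S1 Preliminaries

The Hellinger distance dominates total variation and does not increase under Markov kernels. Its square is subadditive over products. Also $h^2(u,u')\le2|u-u'|$. We use five further standard facts.

**(F1)** Conditional laws satisfy $\int h^2\{P(\cdot|x),P'(\cdot|x)\}\,dP_X\le4h^2(P,P')$. If $dP_\pi\propto\pi\,dP$ with $0\le\pi\le1$, then $h(P_\pi,P'_\pi)\le2h(P,P')/(\int\pi\,dP)^{1/2}$. Both follow from the triangle inequality.

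**(F2)** If $|f|\le1$, then $\int|f|^q\,dP\le2\int|f|^q\,dP'+2h^2(P,P')$.

**(F3)** (Le Cam) Suppose two data laws have $h^2\le1$ and their targets are at distance $D$. Then every estimator has mean squared error at least $D^2/32$ under one of them.

**(F4)** Put $\operatorname{as}(u)=\arcsin\sqrt u$, so that $\{\operatorname{as}(u)-\operatorname{as}(u')\}^2\le2h^2(u,u')$. If $\bar u$ is the average of $m$ i.i.d. variables in $[0,1]$ with mean $u$, then
$$\Pr\{|\operatorname{as}(\bar u)-\operatorname{as}(u)|\ge x\}\le2e^{-mx^2/2}.$$
This follows from Hoeffding (1963, Theorem 1), because the Kullback–Leibler divergence dominates $h^2$.

**(F5)** Suppose a uniformly bounded function class has polynomial uniform covering numbers. Then the largest deviation of its sample means, over $m$ i.i.d. observations, has second moment at most $A/m$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). This includes indicators of orthants.

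Since $\sqrt{K(\cdot|z)}$ and $\sqrt{1-K(\cdot|z)}$ are monotone,
$$H_\nu^2(s,u)\ge H_\nu^2(s,t)+H_\nu^2(t,u)\qquad(s\le t\le u).\tag{5}$$
If $G_\nu$ is continuous, so is $H_\nu$, by (4). Take an interval with $H_\nu^2\le x\delta$ and cut off successive pieces with $H_\nu^2=\delta$. By (5) there are at most $x$ such pieces and one remainder. Therefore
$$\omega(x\delta)\le(1+x)\,\omega(\delta)\qquad(x\ge0,\ \delta>0).\tag{6}$$

### S2 Proof of Theorem 1

We fit one binary regression for each threshold $y$, as in distribution regression (Foresi and Peracchi, 1995). Each fit uses a Hellinger net, in the manner of Birgé (1983). Monotonicity allows us to avoid any logarithmic loss.

**Lemma 1.** *Let $K(\cdot|z)$ be distribution functions and $\nu_1,\dots,\nu_n$ probability measures. Put $\nu=n^{-1}\sum\nu_i$, and assume $G_\nu$ is continuous. Suppose we observe independent pairs $(Z_i,\xi_i)$ with $Z_i\sim\nu_i$ and $\xi_i\mid Z_i\sim\mathrm{Bernoulli}\{K(t|Z_i)\}$. There is an estimator $\hat t$ such that, for all $t\in[-\infty,\infty]$,*
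$$\Pr\nolimits_t\{nH_\nu^2(\hat t,t)>x\}\le Ae^{-x/16},$$
*with $A$ universal.*

*Proof.* Put $D=nH_\nu^2$. Choose $-\infty=t_0<\dots<t_J=\infty$ with $D(t_{j-1},t_j)=1$ for $j<J$ and $D(t_{J-1},t_J)\le1$. The grid is finite by (5).

Let $p_s(\cdot|z)$ be the Bernoulli mass function with mean $K(s|z)$, and put $\tilde p_s=p_s+1/n$. Let $\hat t$ maximize $L(s)=\prod_i\tilde p_s(\xi_i|Z_i)$ over the grid.

Since $0\le\sqrt{\tilde p_s}-\sqrt{p_s}\le n^{-1/2}$,
$$\sum_{\xi}\sqrt{\tilde p_s\tilde p_{s'}}=1+\frac2n-\frac12\sum_\xi(\sqrt{\tilde p_s}-\sqrt{\tilde p_{s'}})^2\le1+\frac3n-\frac14h^2(p_s,p_{s'}).$$
Markov's inequality for $\{L(s')/L(s)\}^{1/2}$, together with $p_s\le\tilde p_s$, gives
$$\Pr\nolimits_s\{L(s')\ge L(s)\}\le e^{3-D(s,s')/4}.$$

Let $t\in[t_{l-1},t_l]$ and $j\ge l$. The event $\{L(t_j)\ge L(t_l)\}$ is increasing in each $\xi_i$, so it is at least as likely under $t_l$ as under $t$. Moreover, $D(t_l,t_j)\ge j-l-1$ by (5), and $D(t_l,t_j)\ge D(t,t_j)/2-1$ by the triangle inequality. Averaging these two bounds gives
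$$\Pr\nolimits_t(\hat t=t_j)\le A\exp\{-(j-l)/8-D(t,t_j)/16\}.$$
Sum over $j$ with $D(t,t_j)>x$. The indices $j\le l-1$ are treated symmetrically. ∎

For each $y$, apply Lemma 1 to $\xi_i=\mathbb I(Y_i\le y)$, and substitute the result $\hat t(y)$ into (1). By (6),
$$d\{\hat t(y),t(y)\}\le[1+nH_\nu^2\{\hat t(y),t(y)\}]\,\omega(1/n).$$
The inequalities of Minkowski and Jensen now give
$$\mathbb E\|\hat\mu-\mu\|_q^2\le\int_0^1\mathbb E\,d^2\{\hat t(y),t(y)\}\,dy\le A\omega^2(1/n).$$

For the lower bound, take $s,t$ with $H_\nu^2(s,t)\le1/n$, and compare $Y=\mathbb I(V>s)$ with $Y=\mathbb I(V>t)$. The data laws have $h^2\le1$ and the regression functions are at distance $d(s,t)$, so (F3) applies.

When $q=1$, these two population means also differ by $d(s,t)$. The estimator $\int\hat\mu\,dP_X$ has error at most $\|\hat\mu-\mu\|_1$. This proves the last assertion. ∎

### S3 Proof of Theorem 2

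We use the representation of McNeil and Nešlehová (2009). A $(p+1)$-dimensional copula is Archimedean if and only if it is the survival copula of $(T_0,\dots,T_p)=\rho D$, where $D$ is uniform on the unit simplex and $\rho>0$ is independent of $D$. In that case
$$\Pr(T_0>x_0,\dots,T_p>x_p)=\psi\Big(\sum_jx_j\Big),$$
and the variables $U_j=\psi(T_j)$ have the copula as their distribution function.

Put $T_+=T_1+\dots+T_p$ and $W=\psi(T_+)=F_X(X)$. This is the variable used by Genest and Rivest (1993). Almost surely $T_+<\rho\le\psi^{-1}(0)$, so $W$ determines $T_+$. The vector $(T_1,\dots,T_p)/T_+$ is independent of $(T_0,T_+)$. Hence
$$K(v|Z)=\Pr\{U_0\le\Lambda(v)\mid W\}.$$
The variables $T_+/\rho$ and $T_1/\rho$ have densities $px^{p-1}$ and $p(1-x)^{p-1}$ on $(0,1)$. In Steps 1–4, constants depend only on $p$.

*Step 1: the law of $W$ is Hölder continuous.* For an interval $E$, let $E'=\{x\in(0,1):\psi(\rho x)\in E\}$. Then $\Pr(W\in E\mid\rho)\le p|E'|$ and $\Pr(U_1\in E\mid\rho)\ge|E'|^p$. Jensen's inequality gives
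$$\Pr(W\in E)\le p|E|^{1/p}.\tag{7}$$

*Step 2: the covariates determine the law of $(U_0,W)$.* For $\tau\ge0$ and Borel $E\subset(0,\infty)^p$,
$$\Pr\{T_0>\tau,\ (T_1,\dots,T_p)\in E\}=\Pr\{(T_1-\tau,T_2,\dots,T_p)\in E\},$$
because the two sides agree on upper orthants. Take $\tau=\psi^{-1}(u)$ and $E=\{x:\sum x_j\ge\psi^{-1}(w)\}$. With $C_2$ the copula of $(X_1,X_2)$, we obtain
$$J(u,w):=\Pr(U_0\le u,\ W\le w)=\Pr\{U_1\le u,\ W\le C_2(u,w)\}.\tag{8}$$

*Step 3: approximation by step functions.* Fix $u\in(0,1)$, $\tau=\psi^{-1}(u)$ and $0<\varepsilon<1/2$. Let $f$ be the density of $\log T_+$, and let $f_\tau$ be its subdensity on $\{T_0>\tau\}=\{T_+<\rho-\tau\}$. Given $\rho$, both are unimodal and bounded by $p$. Thus both have total variation at most $2p$.

Partition $[\log(\varepsilon\tau),\log(\tau/\varepsilon)]$ into at most $A\varepsilon^{-2}$ cells of length at most $\varepsilon$. Denote cell averages by bars, and set $0/0=0$. Over this range,
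$$\int|f_\tau/f-\bar f_\tau/\bar f|\,f\le\int|f_\tau-\bar f_\tau|+\int|f-\bar f|\le4p\varepsilon.$$
Below the range, approximate $f_\tau/f$ by 0. The error is $\Pr(T_0>\tau,T_+<\varepsilon\tau)\le\Pr(T_+/\rho<\varepsilon)\le\varepsilon$. Above the range, approximate it by 1. The error is at most $\Pr(T_0/\rho<\varepsilon)\le p\varepsilon$.

So $\Pr(U_0\le u\mid W)$ is within $A\varepsilon$ in $L^1$ of a $[0,1]$-valued step function of $W$ with at most $A\varepsilon^{-2}$ jumps.

*Step 4: estimation of $K$.* On $\mathcal U$, compute $\hat U_j=\hat F_j(X_j)$ and $\hat W=\hat F_X(X)$. Let $\hat C_2$ be the empirical distribution function of $(\hat U_1,\hat U_2)$. Let $\hat J(u,w)$ be the relative frequency of $\{\hat U_1\le u,\ \hat W\le\hat C_2(u,w)\}$.

Let $\Delta$ be the maximum of $1/N$ and the uniform errors of the empirical distribution functions of $X$, $(U_1,U_2)$ and $(U_1,W)$. By (F5), $\mathbb E\Delta\le AN^{-1/2}$. We have $|\hat U_j-U_j|\le2\Delta$, $|\hat W-W|\le\Delta$ and $\|\hat C_2-C_2\|_\infty\le5\Delta$. Then (7) and (8) give
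$$\|\hat J-J\|_\infty\le A\Delta^{1/p}.$$

Divide $[0,1]$ into $L=\lceil\varepsilon^{-3p}\rceil$ equal cells $E_l$. Let $J_l(u)$ and $\hat J_l(u)$ be the increments of $J(u,\cdot)$ and $\hat J(u,\cdot)$ over $E_l$. Choose a continuous distribution function $g_l$ on $[0,1]$ that minimizes $\|\hat J_l-\hat J_l(1)g_l\|_\infty$ to within $1/N$. If $J_l(1)>0$, then $J_l/J_l(1)$ is a competitor. In all cases, therefore,
$$\|J_l-J_l(1)g_l\|_\infty\le A\Delta^{1/p}.$$

Define $\hat K(v|x)=g_l\{\Lambda(v)\}$ when $\hat F_X(x)\in E_l$. Then
$$e:=\sup_v\int|\hat K(v|x)-K\{v|Z(x)\}|\,dP_X\le A\big(\varepsilon+\varepsilon^{-2}L^{-1/p}+L\Delta^{1/p}\big).$$
The first two terms bound the error from averaging $K$ over the cells, by Step 3 and (7). The last term covers the estimation of the cell averages and the event that $W$ lies within $\Delta$ of a cell boundary.

Take $\varepsilon=N^{-1/(6p^2+2p)}$, so that $\mathbb Ee\le A\varepsilon$. For $c_p$ large enough, $N\ge(2n/\alpha)^{c_p}$ implies $\varepsilon<1/2$ and
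$$\mathbb Ee\le\alpha n^{-3}.\tag{9}$$

*Step 5: use of the labels.* Apply the estimator of Lemma 1 with kernel $\hat K$, with $\nu_i$ the point mass at $X_i$, and with $\xi_i=\mathbb I(Y_i\le y)$. Put
$$\hat\mu(x)=1-\int_0^1\hat K\{\hat t(y)\mid x\}\,dy.$$

Fix $y$ and write $t=t(y)$. Since $d\nu\le d\Gamma/\alpha$, the $\xi_i$ can be coupled with conditionally independent $\mathrm{Bernoulli}\{\hat K(t|X_i)\}$ variables, with failure probability at most $n\mathbb Ee/\alpha\le n^{-2}$. Also $\Pr(e>\alpha/n)\le n^{-2}$. At a cost of $2n^{-2}$ in squared loss, we may use the coupled variables and condition on a sample $\mathcal U$ with $e\le\alpha/n$.

Let $\hat D(s)=\sum_ih^2\{\hat K(s|X_i),\hat K(t|X_i)\}$. Lemma 1 gives $\Pr\{\hat D(\hat t)>x\}\le Ae^{-x/16}$.

For $x\ge32$, choose $t_x>t$ with $nH_\nu^2(t,t_x)=x$, if there is one. The variable $\hat D(t_x)$ is a sum of i.i.d. terms in $[0,2]$. By the triangle inequality and $h^2(u,u')\le2|u-u'|$, its mean is at least $x/2-8ne/\alpha\ge x/4$. Chernoff's bound gives $\Pr\{\hat D(t_x)\le x/8\}\le e^{-x/64}$.

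If $\hat t>t$ and $nH_\nu^2(t,\hat t)>x$, then $t_x$ exists and $\hat t>t_x$, so $\hat D(\hat t)\ge\hat D(t_x)$. The case $\hat t<t$ is symmetric. Thus $nH_\nu^2(t,\hat t)$ has an exponential tail with universal constants. Using (6), and $\|\hat K(\hat t|\cdot)-K\{\hat t|Z(\cdot)\}\|_q^2\le e$, we obtain
$$\mathbb E\|\hat\mu-\mu\|_q^2\le A\{\omega^2(1/n)+n^{-2}\}.$$

Finally, cut the line into $2n$ intervals on which $G_\nu$ has equal increments. On one of them $\Lambda$ increases by at least $1/(2n)$, so $\omega(1/n)\ge1/(2n)$ by (4). This proves (i), and Remark 1 gives the upper bound in (ii).

*Step 6: the lower bound in (ii).* Let $b$ be the $p$th derivative of a nonzero smooth function supported in $(0,1)$, and let $k=\lceil(n+N)^{1/3}\rceil$. For $\sigma\in\{-1,1\}^k$, put
$$m_\sigma(s)=e^{-s}+\frac ck\sum_{l=0}^{k-1}\sigma_l\,b\{k(s-1)-l\}.$$
For small $c$, $m_\sigma$ is decreasing and lies between $e^{-s}/2$ and $2e^{-s}$. Since $b$ annihilates polynomials of degree less than $p$, $\int_0^\infty m_\sigma(s)s^{p-1}ds=(p-1)!$.

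Hence $-m_\sigma'(x_0+\dots+x_p)$ is a probability density on the positive orthant. It depends only on the sum, so its survival copula is Archimedean. Let $(T_0,\dots,T_p)$ have this density, and set $X=-(T_1,\dots,T_p)$ and $Y=\mathbb I(T_0\le2)$. This law belongs to $\mathcal A$.

The subdensities of $X$ on $\{Y=0\}$ and $\{Y=1\}$ are $e^{-T_+-2}$ and $m_\sigma(T_+)-e^{-T_+-2}$. Thus $\mu=1-e^{-T_+-2}/m_\sigma(T_+)$. Changing one sign changes the law of one observation by at most $Ac^2k^{-3}$ in $h^2$. It changes $\mu$ on the corresponding slab by at least a constant times $k^{-3}$ in squared $L^2$ norm. The $k$ slabs are disjoint and the covariate densities are comparable. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives a risk of at least a constant times $k^{-2}$. ∎

### S4 Lemmas for parametric candidates

Assume Conditions 1–3. Let $g_\theta$ be the density of $Z$, let $k_\theta(v|z)=f_\theta(v,z)/g_\theta(z)$, and let $B'=[-r-2,r+2]^p$. Set $|\theta-\theta'|=1$ when the parameters belong to different families. Constants are uniform over $\Theta$.

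**Lemma 2.**

*(a) For all $v$ and $z$, $f_\theta+|\nabla f_\theta|\le Ae^{-3|(v,z)|_\infty/4}$ and $\|k_\theta(v|\cdot)\|_{L^2(\Gamma_\theta)}\le Ae^{-|v|/4}$.*

*(b) For all $v$ and $z$, $\|K_\theta(v|\cdot)-K_{\theta'}(v|\cdot)\|_{L^2(\Gamma_{\theta'})}\le A|\theta-\theta'|$ and $|\nabla_zK_\theta(v|z)|\le A(1+|z|)^A$.*

*(c) For $z\in B'$, we have $c\le K_\theta(0|z)\le1-c$ and*
$$k_\theta\asymp K_\theta(1-K_\theta)\le Ae^{-c|v|},\qquad|\partial_v\log k_\theta|\le A,\qquad|\nabla_{\theta,z}K_\theta|\le A(1+|v|)^ak_\theta.$$

*Proof.* (a) Put $m=1+|(v,z)|_\infty$. By Condition 1, $f_\theta$ varies by a bounded factor on the cube of half-width $m^{-a}$ around $(v,z)$. The margins are logistic, so this cube has probability at most $Ae^{-m}$. Hence $f_\theta\le Am^{a(p+1)}e^{-m}$, which gives the first bound and justifies differentiation under the integrals below.

The same argument in $v$ alone gives $k_\theta\le Am^a$. Therefore $\int k_\theta^2g_\theta\,dz=\int k_\theta f_\theta\,dz\le Ae^{-|v|/2}$.

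(b) Condition 1 bounds the Fisher information, so $h(f_\theta,f_{\theta'})\le A|\theta-\theta'|$. The first assertion follows from (F1).

Condition 1 also gives $g_\theta(z)\ge\exp\{-A(1+|z|)^{a+1}\}$. With (a), this yields
$$\Pr(|V|>x\mid Z=z)\le\exp\{A(1+|z|)^{a+1}-3x/4\}.$$
So the conditional moments of $V$ grow at most polynomially in $z$. Now use $|\nabla_zK_\theta|\le2\,\mathbb E(|\nabla_z\log f_\theta|\mid Z=z)$.

(c) On compact sets, $k_\theta$ is positive and continuously differentiable. Beyond $\pm v_0$, Condition 2 makes it decay at an exponential rate between $c$ and $1/c$. Thus $K_\theta\asymp k_\theta$ for $v\le0$ and $1-K_\theta\asymp k_\theta$ for $v\ge0$. This gives every assertion except the last. For that one, integrate $|\nabla_{\theta,z}k_\theta|\le A(1+|v|)^ak_\theta$ over the tail beyond $v$. ∎

**Lemma 3.** *Fix $A_0$. There is $c>0$ such that, for all $\theta,\theta^*\in\Theta$ and all probability densities $w\le A_0$ on $B'$,*
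$$\mathcal D(\theta):=\|\Gamma_\theta-\Gamma_{\theta^*}\|_\infty+\sup_t\inf_v\sup_x\Big|\int_{z\le x}\{K_{\theta^*}(t|z)-K_\theta(v|z)\}w(z)\,dz\Big|\ge c|\theta-\theta^*|.$$

*Proof.* Otherwise there are sequences $\theta_j,\theta_j^*,w_j$ with $\varepsilon_j=|\theta_j-\theta_j^*|>0$ and $\mathcal D_j=o(\varepsilon_j)$. Along a subsequence, $\theta_j\to\theta$, $\theta_j^*\to\theta^*$, and $w_j$ converges weakly in $L^2(B')$ to a probability density $w$. Clearly $\Gamma_\theta=\Gamma_{\theta^*}$.

Fix $t\in\mathbb R$, and choose $v_j$ at which the supremum over $x$ is $o(\varepsilon_j)$. Let $v\in[-\infty,\infty]$ be a limit point of $v_j$. Along the corresponding subsequence, the kernels converge uniformly on $B'$ by Lemma 2(c). So $\{K_{\theta^*}(t|\cdot)-K_\theta(v|\cdot)\}w$ integrates to zero over every lower orthant.

The two kernels therefore agree on a set of positive measure, and by analyticity they agree everywhere. Integration against $\Gamma_\theta=\Gamma_{\theta^*}$ gives $\Lambda(t)=\Lambda(v)$, so $v=t$. Since $t$ was arbitrary, $C_\theta=C_{\theta^*}$ and hence $\theta=\theta^*$.

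It follows that $\theta_j$ and $\theta_j^*$ eventually lie in one family, that $\varepsilon_j\to0$, and that $v_j\to t$ for each $t$. We may assume that $(\theta_j-\theta_j^*)/\varepsilon_j$ converges to a unit vector. Let a dot denote the derivative at $\theta$ in this direction.

By Lemma 2(a) and dominated convergence, $\|\Gamma_{\theta_j}-\Gamma_{\theta_j^*}\|_\infty=o(\varepsilon_j)$ implies $\dot g=0$. Since $\int K_\theta(t|z)g_\theta(z)\,dz=\Lambda(t)$ for every $\theta$, we also get $\int\dot K(t|z)g_\theta(z)\,dz=0$.

For fixed $t$, pass to a further subsequence on which
$$\frac{(\varepsilon_j,\ v_j-t)}{\varepsilon_j+|v_j-t|}\to(\lambda_1,\lambda_2),\qquad\lambda_1+|\lambda_2|=1.$$
Divide the orthant integrals by $\varepsilon_j+|v_j-t|$ and repeat the limiting argument. This gives $\lambda_1\dot K(t|\cdot)+\lambda_2k_\theta(t|\cdot)\equiv0$. Integration against $g_\theta$ gives $\lambda_2\Lambda'(t)=0$, so $\dot K(t|\cdot)\equiv0$.

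This holds for all $t$. Together with $\dot g=0$ it gives $\dot f=0$, which contradicts Condition 3. ∎

**Lemma 4.** *Let $\theta\in\Theta$, and let $\nu$ be a probability measure on $B'$. Put $\gamma=G_\nu'$ and $\lambda(s,t)=|\operatorname{as}G_\nu(t)-\operatorname{as}G_\nu(s)|$. Then $(\operatorname{logit}G_\nu)'\ge c$ and, for $s<t$,*
$$H_\nu(s,t)\asymp\lambda(s,t)\asymp\int_s^t\sqrt\gamma.$$
*For finite $s<t$, there is an increasing homeomorphism $\tau$ of $\mathbb R$ with $\tau(s)=t$ and*
$$\int h^2\big[\mathrm{law}(V|z),\ \mathrm{law}\{\tau(V)|z\}\big]\,d\nu(z)\le A\lambda^2(s,t).\tag{10}$$

*Proof.* Lemma 2(c) gives $\gamma\asymp G_\nu(1-G_\nu)$ and $|(\log\gamma)'|\le A$. This proves the slope bound and $\lambda\asymp\int_s^t\sqrt\gamma$.

If $t-s\le1/2$, take $\tau(v)=v+(t-s)(1-|v-s|)_+$. The conditional density of $\tau^{-1}(V)$ is $k_\theta\{\tau(v)|z\}\tau'(v)$. It equals $k_\theta(v|z)\{1+O(t-s)\}$ on $[s-1,s+1]$ and $k_\theta(v|z)$ elsewhere. Since $h$ is invariant under bijections, the left side of (10) is at most $A(t-s)^2\gamma(s)\le A\lambda^2$.

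If $t-s>1/2$, take any $\tau$ with $\tau(s)=t$ that is the identity outside $[s-1,t+1]$. As $\log\gamma$ is Lipschitz, the left side of (10) is at most
$$2\int_{s-1}^{t+1}\gamma\le A\int_s^t\gamma\le A\Big(\int_s^t\sqrt\gamma\Big)^2.$$

Because $\{\tau(V)\le t\}=\{V\le s\}$, (10) implies $H_\nu\le A\lambda$. Conversely, $\lambda\le\sqrt2\,h\{G_\nu(s),G_\nu(t)\}\le\sqrt2\,H_\nu$. Infinite endpoints follow by continuity. ∎

### S5 Proof of Theorem 3

The estimator uses the covariates only through coordinatewise comparisons, so we may assume $X=Z$. The loss is at most 1, so we may assume $N\ge1$.

Fix $\theta^*\in\Theta$, and write $d$ and $\omega=\omega_{\theta^*,\pi}$ for its distance and modulus. Choose $P^*$ as in the definition of $\eta_{\theta^*}$, with $h_0^2:=h^2(P,P^*)\le\eta_{\theta^*}(P)+1/n$. Put $\delta=1/n+h_0^2$. By (6), it suffices to prove the bound with first term $A\omega^2(\delta)$.

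For $0\le t\le1$, Lemma 2(c) and (4) give $H^2(0,t)\le At^2$ and $d(0,t)\ge ct$. Thus, for any measure on $B$ of mass at most 1,
$$\omega^2(\delta)\ge c\min(\delta,1).\tag{11}$$
We may therefore assume $h_0^2\le\alpha/8$, and terms of order $\delta$ can be absorbed into $\omega^2(\delta)$.

*Step 1: the retained sample.* Let $\Delta=\|\hat F_X-F_X\|_\infty+1/N$, so that $\mathbb E\Delta^2\le A/N$. If $\Delta$ is below a small constant, then $|\operatorname{logit}\hat F_j(z_j)-z_j|\le A\Delta\le1/2$ for $|z_j|\le r+2$. By monotonicity, the set $\hat B=\{z:|\hat Z(z)|_\infty\le r+1\}$ then satisfies $B\subset\hat B\subset B'$.

Since $\Pr(Z\notin B)\le2pe^{-r}\le\alpha/2$, we have
$$\nu(B)\ge1/2,\qquad\int_B\pi\,dP\ge\alpha/2,\qquad\int_B\pi\,dP^*\ge\alpha/8.$$
So, outside an event of probability at most $A/n+A/N$, $\Delta$ is small and $|I|\ge n/4$. Condition on such $\mathcal U$ and $I$.

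The retained pairs are i.i.d. from $P_{\hat\pi}$, where $\hat\pi=\pi\mathbb I_{\hat B}$. By (F1),
$$h(P_{\hat\pi},P^*_{\hat\pi})\le Ah_0.\tag{12}$$
Let $\nu^*$ be the law of $Z$ under $P^*_{\hat\pi}$. It is supported on $B'$, has a uniformly bounded density, and dominates the measure $\pi\mathbb I_B\,d\Gamma_{\theta^*}$ setwise.

*Step 2: the parameters.* Let $\mathcal D$ be as in Lemma 3, with $w$ the density of $\nu^*$. The first terms of $\mathcal C$ and $\mathcal D$ differ by at most $A\Delta+h_0$, because copulas are Lipschitz.

In the second term of $\mathcal C$ we make three replacements.

1. Replace $\hat Z_i$ by $Z_i$. This costs at most $A\Delta$, by Lemma 2(b).
2. Replace sample means by expectations under $P_{\hat\pi}$. By Lemma 2(c), the functions $K_\theta(v|\cdot)$ on $B'$ have polynomial covering numbers in the supremum norm. So (F5) bounds the mean square of the uniform error by $A/n$.
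3. Replace $P_{\hat\pi}$ by $P^*_{\hat\pi}$. This costs at most $Ah_0$, by (12).

The result is the second term of $\mathcal D$, since the response margin $F_0^*$ of $P^*$ is continuous. Hence $e=\sup_\theta|\mathcal C(\theta)-\mathcal D(\theta)|$ satisfies $\mathbb Ee^2\le A(\delta+\Delta^2)$.

Now $\mathcal D(\theta^*)=0$. Every $\theta=\hat\theta_m$ with $\hat w_m>0$ therefore satisfies $\mathcal D(\theta)\le3e$, and Lemma 3 gives
$$|\theta-\theta^*|\le Ae.\tag{13}$$

*Step 3: inversion with known nuisance parameters.* Fix $y$ and put $t=\operatorname{logit}F_0^*(y)$. Define
$$G=G_{\nu^*},\qquad G_I(v)=\frac1{|I|}\sum_{i\in I}K_{\theta^*}(v|Z_i),\qquad\tilde t=G_I^{-1}\{\hat F^{\mathcal L}(y)\}.$$
Suppose $\operatorname{as}G(\tilde t)-\operatorname{as}G(t)>x$, and define $t_x$ by $\operatorname{as}G(t_x)=\operatorname{as}G(t)+x$. Then $\hat F^{\mathcal L}(y)\ge G_I(t_x)$, so
$$x\le\{\operatorname{as}G(t_x)-\operatorname{as}G_I(t_x)\}+\{\operatorname{as}\hat F^{\mathcal L}(y)-\operatorname{as}G(t)\}.$$

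By (12), the means of $G_I(t_x)$ and $\hat F^{\mathcal L}(y)$ are within Hellinger distance $Ah_0$ of $G(t_x)$ and $G(t)$. Apply (F4), and treat the opposite deviation in the same way. With $\lambda$ as in Lemma 4 for $\nu^*$, we get
$$\Pr\{\lambda(\tilde t,t)>x\}\le8e^{-cnx^2}\qquad(x\ge Ah_0).$$
Thus $\mathbb E\lambda^4(\tilde t,t)\le A\delta^2$. Lemma 4, the domination in Step 1 and (6) give
$$\mathbb E\,d^2(\tilde t,t)\le\mathbb E\{1+A\lambda^2(\tilde t,t)/\delta\}^2\,\omega^2(\delta)\le A\omega^2(\delta).\tag{14}$$

*Step 4: nuisance errors are not amplified.* Put $\varepsilon=|\theta-\theta^*|+\Delta$ and $\hat t=\hat t_\theta(y)$. We claim that
$$d(\hat t,\tilde t)\le A\varepsilon.\tag{15}$$
This is trivial if the two families differ. If $\hat F^{\mathcal L}(y)\in\{0,1\}$, then $\hat t=\tilde t$.

In the remaining case, Lemma 2(c) bounds the gradients in $(\theta,z)$ of both $\log K$ and $\log(1-K)$ by $A(1+|v|)^a$. Hence
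$$|\operatorname{logit}\hat G_\theta(v)-\operatorname{logit}G_I(v)|\le A\varepsilon(1+|v|)^a.$$
Both logits have slope at least $c$ by Lemma 4, and $\hat G_\theta(\hat t)=G_I(\tilde t)$. So $|\hat t-\tilde t|\le A\varepsilon(1+|v|)^a$ for every $v$ between $\hat t$ and $\tilde t$. Choose the $v$ of smallest absolute value. Lemma 2(a) gives
$$d(\hat t,\tilde t)\le A\varepsilon(1+|v|)^ae^{-|v|/4}\le A\varepsilon,$$
which proves (15).

*Step 5: evaluation at a new point.* Let
$$\Xi^2=\int\sup_{\theta,v}\big|K_\theta\{v|\hat Z(z)\}-K_\theta(v|z)\big|^2\,dP_X(z),\qquad L=\log(N+1).$$
We bound the unconditional expectation of $\Xi^2$. We always have $|\hat Z|_\infty\le L$, and $\Pr(|Z|_\infty>L)\le A/N$.

For $|z_j|\le L$, put $u=\Lambda(z_j)$ and $\hat u=\hat F_j(z_j)$. Considering separately whether $|\hat u-u|\le u(1-u)/2$ gives
$$|\operatorname{logit}\hat u-z_j|\le\frac{AL\,|\hat u-u|}{u(1-u)}.$$
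Also $\mathbb E(\hat u-u)^2\le Au(1-u)/N$. Integrate against the density $u(1-u)$ of $Z_j$ and use Lemma 2(b). This gives $\mathbb E\Xi^2\le A\log^A(N+2)/N$.

By (F1), $\Pr_P(Y\le y\mid\cdot)$ is within $2h_0$ of $K_{\theta^*}(t|\cdot)$ in $L^2(P_X)$. Combine this with (F2), Lemma 2(b), (13) and (15). For every candidate with positive weight,
$$\big\|K_\theta\{\hat t\mid\hat Z(\cdot)\}-\Pr\nolimits_P(Y\le y\mid\cdot)\big\|_q\le\Xi+A\{h_0+e+\Delta+d(\tilde t,t)\}.$$
The right side does not depend on the candidate. Average over the weights, integrate over $y$, and take expected squares. The theorem follows from (11) and (14). ∎

### S6 Proof of Theorem 4

Write $\omega=\omega_{\theta,\pi}$. By (6), it suffices to prove separate lower bounds of orders $\omega^2(1/n)$, $\omega^2(\eta)$ for $\eta>0$, and $1/(N+1)$.

Given $\delta>0$, (6) and continuity provide finite $s<t$ with $H_\nu^2(s,t)\le c\delta$ and $d(s,t)\ge c'\omega(\delta)$. Take $\tau$ from Lemma 4, and let $Q(v)=\Lambda\{b(v-t)\}$ with $b$ large. With $X=Z$, let $P_0$ and $P_1$ be the laws under which $Y=Q(V)$ and $Y=Q\{\tau(V)\}$.

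Both laws have copula $C_\theta$ and continuous margins. As $b\to\infty$, their regression functions tend to $1-K_\theta(t|\cdot)$ and $1-K_\theta(s|\cdot)$. So for small $c$ and large $b$,
$$\int h^2\{P_0(\cdot|z),P_1(\cdot|z)\}\,d\nu\le\delta,\qquad\|\mu_1-\mu_0\|_q\ge c''\omega(\delta).\tag{16}$$

*The labeled sample size.* Take $\delta=1/n$ in (16) and apply (F3).

*Misspecification.* Take $\delta=\eta$. Let $P_2$ have the conditional law of $P_0$ on $S$ and that of $P_1$ off $S$. Then $h^2(P_2,P_1)\le\eta$, so $P_2\in\mathcal P$. It generates the same data as $P_0$, and
$$\|\mu_2-\mu_0\|_q\ge c''\omega(\eta)-\sqrt\eta.$$

For a second pair, start from $Y=\Lambda(V)$ and multiply the conditional density off $S$ by $1+\sqrt\eta\,\{y-\mu(z)\}$. This changes the law by at most $\eta$ in $h^2$ and leaves the data law unchanged. It changes the regression function by $\sqrt\eta\operatorname{Var}(Y|z)$ on $S^c\supset B^c$, hence by at least $c\sqrt\eta$ in norm.

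The larger of the two separations is at least a constant times $\omega(\eta)$, and (F3) applies.

*The unlabeled sample size.* Since $V$ and $Z$ are dependent, some $\partial_{z_j}K_\theta(v|\cdot)$ is not identically zero. By analyticity, it is nonzero at a point $z^\circ$ with $z_j^\circ\in(r+1,r+2)$.

Let $Y=\Lambda\{b(V-v)\}$ and $m(z)=\mathbb E(Y\mid Z=z)$. By (1) and Lemma 2(b), $m$ is continuously differentiable, and $\partial_jm(z^\circ)\to-\partial_{z_j}K_\theta(v|z^\circ)$ as $b\to\infty$. Fix $b$ with $\partial_jm(z^\circ)\ne0$.

Let $\chi$ be smooth, positive on $(r+1,r+2)$ and zero elsewhere. Let $\Psi_\varepsilon$ add $\varepsilon\chi(x_j)$ to the $j$th coordinate of $x$. For small $\varepsilon$, set $X=\Psi_\varepsilon^{-1}(Z)$. The copula is still $C_\theta$, and the regression function is $m\circ\Psi_\varepsilon$.

Since $\Psi_\varepsilon$ is the identity on $B$, the law of $\mathcal L$ does not depend on $\varepsilon$. The covariate density is $g_\theta\{\Psi_\varepsilon(x)\}\{1+\varepsilon\chi'(x_j)\}$. Its Fisher information in $\varepsilon$ is bounded, because $\mathbb E(\partial_j\log g_\theta)^2\le\mathbb E(\partial_j\log f_\theta)^2\le A$.

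Thus the data laws at $0$ and at $\varepsilon=c(N+1)^{-1/2}$ have $h^2\le1$. On a fixed small ball around $z^\circ$, both covariate densities are bounded below and the regression functions differ by at least a constant times $\varepsilon$. Apply (F3) with the $L^q$ distance on this ball. ∎

### S7 Proof of Theorem 5

Write $u_0=\Lambda(v)$ and $u_j=\Lambda(z_j)$. Let $c_\theta$ be the copula density, so that $f_\theta=c_\theta\prod_ju_j(1-u_j)$. Sums and products over $j$ run from 0 to $p$.

*Condition 1.* Call a positive function *tempered* if the gradient of its logarithm is polynomially bounded in $(v,z)$, uniformly in $\theta$. Tempered functions are closed under sums, products, quotients, and powers with exponent smooth in $\theta$. If $F$ is tempered and polynomially bounded, then $e^{-F}$ is tempered. Direct differentiation shows that $u_j$, $1-u_j$ and $-\log u_j$ are tempered, as is $y_j=1-(1-u_j)^\theta$ for $\theta>1$.

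Differentiating the generators gives the following densities (see also Hofert et al., 2012).

- **Clayton.** Here $c_\theta\propto\prod u_j^{-\theta-1}\,(\sum u_j^{-\theta}-p)^{-1/\theta-p-1}$. The expression in parentheses is at least each $u_j^{-\theta}$, so it is tempered.
- **Gumbel.** With $s=\sum(-\log u_j)^\theta$,
$$c_\theta=e^{-s^{1/\theta}}\sum_{l=1}^{p+1}a_l(\theta)s^{l/\theta-p-1}\prod\frac{(-\log u_j)^{\theta-1}}{u_j}.$$
- **Joe.** With $\xi=\prod y_j$, so that $1-\xi=\sum_j(1-u_j)^\theta\prod_{i<j}y_i$,
$$c_\theta=(1-\xi)^{1/\theta-1}\sum_{l=0}^pb_l(\theta)\Big(\frac\xi{1-\xi}\Big)^l\prod(1-u_j)^{\theta-1}.$$
- **Frank.** With $\xi=(1-e^{-\theta})^{-p}\prod(1-e^{-\theta u_j})\le1-e^{-\theta}$,
$$c_\theta=\Big(\frac\theta{1-e^{-\theta}}\Big)^pe^{-\theta\sum u_j}\sum_{l\ge1}l^p\xi^{l-1}.$$
This is smooth and positive on the closed cube.

The coefficients $a_l$ and $b_l$ are smooth and positive for $\theta>1$, by induction on the order of the derivative. All four densities are therefore tempered.

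For the two elliptical families, let $x_j$ be the normal or $t_\ell$ quantile of $u_j$, let $\Omega$ be the correlation matrix, and write $z_0=v$.

In the Gaussian case, $x_j^2=2|z_j|+O\{\log(2+|z_j|)\}$ and $dx_j/dz_j\asymp(1+|x_j|)^{-1}$. In the tails, $|x_j|\,dx_j/dz_j\to1$. The function $\log c_\theta$ is quadratic in $x$.

In the $t$ case,
$$dx_j/dz_j\asymp1+|x_j|,\qquad\log(2+|x_j|)\asymp1+|z_j|,\qquad|\partial_\ell x_j|\le A(1+|x_j|)\log(2+|x_j|).$$
In the tails, $|x_j|^{-1}dx_j/dz_j\to1/\ell$. Up to a smooth function of the parameters,
$$\log c_\theta=-\frac{\ell+p+1}2\log\Big(1+\frac{x^\top\Omega^{-1}x}\ell\Big)+\frac{\ell+1}2\sum\log\Big(1+\frac{x_j^2}\ell\Big).$$
Condition 1 follows in both cases from the chain rule.

*Condition 2.* Put $\sigma^2=1-R^2$. The formulas above show that $-\operatorname{sgn}(v)\,\partial_v\log f_\theta$ converges as $v\to-\infty$ and as $v\to\infty$, uniformly for bounded $z$ and $\theta\in\Theta$. The pairs of limits are as follows.

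| Gaussian | $t$ | Gumbel, Joe | Clayton | Frank |
|---|---|---|---|---|
| $(\sigma^{-2},\sigma^{-2})$ | $(1+p/\ell,\ 1+p/\ell)$ | $(1,\theta)$ | $(1+p\theta,\ 1)$ | $(1,1)$ |

All are positive, so Condition 2 holds.

*Condition 3.* Let $\beta^\top x_{1:p}$ be the linear regression of $x_0$ on the other scores determined by $\Omega$. The conditional distribution functions in the Gaussian, $t$ and Archimedean cases are
$$\Phi\Big(\frac{x_0-\beta^\top x_{1:p}}\sigma\Big),\qquad\mathsf T_{\ell+p}\Big(\frac{x_0-\beta^\top x_{1:p}}{\varsigma}\Big),\qquad\frac{\psi^{(p)}\{\psi^{-1}(u_0)+s_+\}}{\psi^{(p)}(s_+)}.$$
Here $\mathsf T_{\ell+p}$ is the $t$ distribution function, $\varsigma\asymp1+|x_{1:p}|$ is the usual conditional scale, and $s_+=\sum_{j\ge1}\psi^{-1}(u_j)$. All three are analytic.

The limits in the table separate the families, apart from three pairs.

- The $t$ copula has tail dependence and the Gaussian copula does not.
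- As $u_0\to0$, the Gumbel density tends to zero and the Joe density does not.
- A Gaussian copula with $\sigma=1$ makes $V$ independent of $Z$, and the Frank copula does not.

The limits also determine $\ell$ and the Gumbel, Joe and Clayton parameters. The derivative of $\log c_\theta$ in each of these parameters is unbounded in the corresponding tail, so it is not identically zero. For the Frank family, $c_\theta(0)=\{\theta/(1-e^{-\theta})\}^p$ has a positive derivative. For both elliptical families, the bivariate orthant probabilities are $1/4+\arcsin(\Omega_{ij})/(2\pi)$. They determine $\Omega$, have nonzero derivatives in $\Omega_{ij}$, and do not involve $\ell$. This proves injectivity and linear independence.

*The modulus.* By (6), we may normalize $\nu$ to a probability measure. Let $e(v)=\|k_\theta(v|\cdot)\|_{L^q(\Gamma_\theta)}$. Then $d(s,t)\le\int_s^te$, and Lemma 4 gives, for every $T\ge0$,
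$$\omega(\delta)\le A\sqrt\delta\,\sup_{|v|\le T}\frac{e(v)}{\sqrt{\gamma(v)}}+\int_{|v|>T}e(v)\,dv.\tag{17}$$
In the other direction we have (11). By (4), we also have
$$\omega(\delta)\ge\|1-K_\theta(T|\cdot)\|_{L^q(\Gamma_\theta)}\quad\text{whenever}\quad1-G_\nu(T)\le\delta/2,\tag{18}$$
and the analogous bound for the lower tail.

Consider first the five non-Gaussian families. For each of them, $k_\theta\le A$ on all of $\mathbb R^{p+1}$.

- For the Frank family, the copula density is bounded above and below.
- For the $t$ family, put $\zeta=(x_0-\beta^\top x_{1:p})/\varsigma$. Then $k_\theta\le A(1+|\zeta|)\mathsf T'_{\ell+p}(\zeta)\le A$.
- For the other three, $\psi$ is completely monotone, so $K_\theta$ is the Laplace transform of a probability law evaluated at $\psi^{-1}(u_0)$. Hence $k_\theta\le|d\log\psi^{-1}(u_0)/dv|$. This is bounded for $\psi^{-1}(u)=u^{-\theta}-1$, $(-\log u)^\theta$ and $-\log\{1-(1-u)^\theta\}$.

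Since $\int k_\theta(v|z)\,d\Gamma_\theta=\Lambda'(v)$, it follows that $e(v)\le Ae^{-|v|/q}$.

Let $b$ be the larger of the two limits in the table. The density formulas give $\gamma(v)\ge ce^{-b|v|}$ for all $v$, and $\gamma(v)\asymp e^{-b|v|}$ in a tail whose limit is $b$. Taking $T=b^{-1}\log(1/\delta)$ in (17) yields
$$\omega(\delta)\le A\{\delta^{1/2}+\delta^{1/(qb)}\}.$$
For the Frank family, (11) matches this bound.

The $t$, Gumbel and Joe copulas have upper tail dependence (Demarta and McNeil, 2005; Nelsen, 2006), so $\Pr(V>T,Z_1>T)\ge ce^{-T}$ for $T\ge0$. By Hölder's inequality,
$$ce^{-T}\le\|1-K_\theta(T|\cdot)\|_{L^q(\Gamma_\theta)}\,e^{-T(1-1/q)}.$$
With $T=b^{-1}\log(A/\delta)$, (18) gives $\omega(\delta)\ge c\delta^{1/(qb)}$. The Clayton copula has lower tail dependence and is treated in the same way. Thus $\kappa=2/(qb)$ for these five families.

For the Gaussian family, $\beta^\top x_{1:p}$ is $\mathrm{Normal}(0,R^2)$ under $\Gamma_\theta$. Put $q_R=1+(q-1)R^2$, and let $\phi$ be the standard normal density. A Gaussian integral gives
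$$\big\|\phi\{(x_0-\beta^\top x_{1:p})/\sigma\}\big\|_{L^q(\Gamma_\theta)}=\text{constant}\cdot e^{-x_0^2/(2q_R)}.\tag{19}$$
As $\beta^\top x_{1:p}$ is bounded on $B$, we obtain
$$e(v)=\exp\big[-|v|/q_R+O\{\log(2+|v|)\}\big],\qquad\gamma(v)=\exp\big\{-|v|/\sigma^2+O(\sqrt{1+|v|})\big\}.$$

If $R^2<1/(q+1)$, then $2\sigma^2>q_R$ and $e/\sqrt\gamma$ is bounded on $\mathbb R$. Letting $T\to\infty$ in (17) and using (11) gives $\omega^2(\delta)\asymp\delta$.

Otherwise, take $T=\sigma^2\log(1/\delta)$ in (17). In (18), take $T=\sigma^2\log(1/\delta)+A\sqrt{\log(e/\delta)}$, and use $1-\Phi(x)\ge\phi(x+1)$ together with (19). The two bounds give
$$\omega^2(\delta)=\delta^{2\sigma^2/q_R}\exp\big\{O(\sqrt{\log(e/\delta)})\big\},$$
as claimed. ∎

## References

Azriel, D., Brown, L. D., Sklar, M., Berk, R., Buja, A. and Zhao, L. (2022). Semi-supervised linear regression. *J. Amer. Statist. Assoc.* 117, 2238–2251.

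Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.

Buriticá, G. and Engelke, S. (2024). Progression: an extrapolation principle for regression. arXiv:2410.23246.

Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. *Ann. Statist.* 46, 1541–1572.

Demarta, S. and McNeil, A. J. (2005). The t copula and related copulas. *Int. Statist. Rev.* 73, 111–129.

Dette, H., Van Hecke, R. and Volgushev, S. (2014). Some comments on copula-based regression. *J. Amer. Statist. Assoc.* 109, 1319–1324.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

*Extrapolation beyond overlap: Minimax risk and model sensitivity.* Preprint, arXiv:2612.45279.

Feldman, J. and Kowal, D. R. (2022). Nonparametric copula models for multivariate, mixed, and missing data. arXiv:2210.14988.

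Foresi, S. and Peracchi, F. (1995). The conditional distribution of excess returns: an empirical analysis. *J. Amer. Statist. Assoc.* 90, 451–466.

Gao, Z., Liu, H. and Zhang, X. (2024). Semi-supervised learning using copula-based regression and model averaging. arXiv:2411.07617.

Genest, C. and Rivest, L.-P. (1993). Statistical inference procedures for bivariate Archimedean copulas. *J. Amer. Statist. Assoc.* 88, 1034–1043.

Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I. and Urner, R. (2019). When can unlabeled data improve the learning rate? arXiv:1905.11866.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Hofert, M., Mächler, M. and McNeil, A. J. (2012). Likelihood inference for Archimedean copulas in high dimensions under known margins. *J. Multivariate Anal.* 110, 133–150.

Kalavasis, A., Zadik, I. and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.

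Kpotufe, S. and Martinet, G. (2018). Marginal singularity, and the benefits of labels in covariate-shift. arXiv:1803.01833.

Lopez-Paz, D., Hernández-Lobato, J. M. and Schölkopf, B. (2013). Semi-supervised domain adaptation with non-parametric copulas. arXiv:1301.0142.

McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, d-monotone functions and ℓ₁-norm symmetric distributions. *Ann. Statist.* 37, 3059–3097.

Nelsen, R. B. (2006). *An Introduction to Copulas*, 2nd ed. Springer.

Noh, H., El Ghouch, A. and Bouezmarni, T. (2013). Copula-based regression estimation and inference. *J. Amer. Statist. Assoc.* 108, 676–688.

Shen, X. and Meinshausen, N. (2023). Engression: extrapolation through the lens of distributional regression. arXiv:2307.00835.

Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference* 90, 227–244.

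Testa, L., Xu, Q., Lei, J. and Roeder, K. (2025). Semiparametric semi-supervised learning for general targets under distribution shift and decaying overlap. arXiv:2505.06452.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, Y., Chakrabortty, A. and Bradic, J. (2021). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. arXiv:2104.06667.
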